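# The Value of Risk Awareness in Stochastic Traffic Engineering with Independent Demands

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how much a service provider can gain by taking revenue risk into account when it provisions bandwidth and selects routes. We use the model of Mitra and Wang, with splittable routing and independent demands. Each demand is assumed to have a finite logistic scale, as every log-concave demand does. Let $b$ be the largest such scale of a single demand, in units of revenue. In every network, no plan earns $t$ more than the risk-neutral plan with probability above $e^{-t/b}$. Optimizing the mean minus $\delta$ standard deviations gains at most $b\delta^2/2$ over the risk-neutral plan and gives up at most $b\delta^2$ in mean revenue. For Tail Value at Risk at level $p$, both amounts are at most $b\ln(1/p)$. No bound depends on the topology, the capacities or the number of demands. Three of these four bounds are exact, and the fourth is exact to leading order as $p\to0$. We also show that, with $\delta$ matched to $p$, the mean-standard deviation plan is within $C_pb^3/S^2$ of the optimal Tail Value at Risk, where $S^2$ is the variance of the risk-neutral revenue. This order is optimal for $p\ne1/2$.**

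Keywords- **Traffic Engineering, Demand Uncertainty, Risk, Tail Value at Risk, Isoperimetry**

## I. Introduction

Off-line traffic engineering commits bandwidth to demands before their volumes are known, so the revenue of a design is random. Mitra and Wang [8] proposed to manage this risk by maximizing the mean of revenue minus $\delta$ times its standard deviation. Their experiments show that $\delta$ visibly changes bandwidth allocation and routing. They regard Tail Value at Risk (TVaR) as better founded but harder to optimize, and they appeal to the Central Limit Theorem to justify the standard deviation as its substitute.

This paper asks what those changes in the design are worth. The benchmark is the risk-neutral plan, which maximizes mean revenue and ignores risk. With $n$ comparable demands, the risk term has order $\sqrt n$, and the provider has $n$ provisioning decisions and many routes with which to reduce it. One might therefore expect the benefit to grow with the network.

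For independent demands of finite logistic scale, it does not. The benefit for the whole network is bounded by a multiple of the uncertainty of *one* demand. For truncated Gaussian demands with prices $\pi_v$ and spreads $\sigma_v$, for example, no plan improves the 5% TVaR of the risk-neutral plan by more than $1.88\max_v\pi_v\sigma_v$. The mean revenue that a risk-aware provider gives up obeys bounds of the same kind.

This finding reopens the case for the standard deviation. The normal approximation to TVaR has an error of constant order, which is as large as the entire benefit at stake. Its accuracy alone therefore cannot show that the model of [8] does better than ignoring risk. We prove that the model recovers all of the benefit except $O(1/n)$, when demand scales are bounded and revenue variance is of order $n$.

The closest earlier work is by Choi, Ruszczyński and Zhao [5]. For the multi-product newsvendor with independent demands and law-invariant coherent risk measures, they derive approximate order quantities and show that the risk-neutral solution is asymptotically optimal as the number of products grows. Our bounds hold for every finite $n$ and under arbitrary capacity constraints. They concern total revenue and have sharp constants, and the basic one compares plans outcome by outcome. The principle that an approximation with $O(1)$ error can yield decisions with $o(1)$ loss was developed by Randhawa [10] for staffing a queue. Here the number of decisions and constraints grows with $n$.

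Several tools come from other fields. Our basic inequality has the form of the competitive optimality of log-optimal portfolios [1], and of the central condition in learning theory [6]. Variance bounds for the newsvendor loss under density conditions appear in [12]. Our scale is equivalent to the reciprocal of the isoperimetric constant studied in [2], [3]. Summing one-dimensional entropy bounds is the method of transportation inequalities [13], and the Fourier treatment of Edgeworth expansions is classical [9].

Section II sets out the model. Sections III and IV bound the value and the price of risk awareness. Section V compares the standard deviation with TVaR. Section VI treats special distributions and proves sharpness, and Section VII concludes.

## II. Model

### A. Plans and Revenue

There are $n$ random demands, indexed by $v$. Their volumes $T_v\ge0$ are independent, with densities $f_v$, distribution functions $F_v$ and tails $\bar F_v=1-F_v$. Demand $v$ pays $\pi_v>0$ per unit carried. It is provisioned bandwidth $d_v\ge\underline d_v\ge0$, which may be split over its admissible routes subject to link capacities.

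The network may also carry guaranteed demands. These are provisioned no more than their known volumes, so their total revenue $g$ is linear in the route flows. A *plan* is a pair $x=(d,g)$, and its revenue is

$$W(x)=g+\sum_v\pi_v\min(T_v,d_v).$$

We use only two properties of the set $\mathcal P$ of feasible plans. Both hold in every feasible instance of [8].

(F1) $\mathcal P$ is nonempty, compact and convex.

(F2) If $(d,g)\in\mathcal P$ and $\underline d\le d'\le d$, then $(d',g)\in\mathcal P$.

### B. Objectives

Let $M(x)$ and $S(x)$ be the mean and standard deviation of $W(x)$. For $\delta>0$ and $0<p<1$, define

$$\Theta(x)=M(x)-\delta S(x),\qquad A_p(x)=\frac1p\int_0^p q_{W(x)}(\eta)\,d\eta,$$

where $q_W$ is the quantile function. Thus $A_p$ is the TVaR of [8] divided by $p$, that is, the mean revenue in the worst fraction $p$ of outcomes. It has the standard representations [7], [11]

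$$A_p(x)=\min_{0\le h\le1/p,\ Eh=1}E[hW(x)]=\max_{a}\Big\{a-\frac1pE(a-W(x))^+\Big\}.\tag{1}$$

Let $x^0$, $x^*$ and $x^\dagger$ be any maximizers over $\mathcal P$ of $M$, $\Theta$ and $A_p$, respectively. The same superscripts mark quantities evaluated at these plans. The mean revenue given up by a plan is

$$G(x)=M^0-M(x)\ge0.$$

### C. The Scale of a Demand

Define the *logistic scale* of demand $v$, and its largest value in units of revenue, by

$$\beta_v=\operatorname*{ess\,sup}_{t:\,0<F_v(t)<1}\frac{F_v(t)\bar F_v(t)}{f_v(t)},\qquad b=\max_v\pi_v\beta_v.$$

For a logistic distribution the ratio is constant and equals the scale parameter. A log-concave density with standard deviation $\sigma$ satisfies $f\ge\min(F,\bar F)/(\sqrt3\sigma)$ [2], so that $\beta\le\sqrt3\sigma$.

We assume $b<\infty$ unless stated otherwise. In the analysis we replace $T_v$ and $d_v$ by $\pi_vT_v$ and $\pi_vd_v$, which preserves (F1) and (F2). Then all $\pi_v=1$, and

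$$F_v\bar F_v\le bf_v\quad\text{almost everywhere.}\tag{2}$$

Write $X_v=\min(T_v,d_v)$, with mean $m_v$ and variance $s_v^2$. As in [8],

$$\frac{\partial m_v}{\partial d_v}=\bar F_v(d_v),\qquad\frac{\partial s_v^2}{\partial d_v}=2(d_v-m_v)\bar F_v(d_v).\tag{3}$$

## III. The Value of Risk Awareness

### A. Comparison with the Risk-Neutral Plan

Consider one demand whose bandwidth is changed from $a$ to $d$. Almost surely,

$$\min(T,d)-\min(T,a)=(d-a)\mathbf 1\{T>a\}-D,\tag{4}$$

where $D=|T-d|\,\mathbf 1\{T\text{ lies between }a\text{ and }d\}$. Charging for the change at the marginal mean revenue leaves the net gain

$$Z=\min(T,d)-\min(T,a)-\bar F(a)(d-a),\qquad EZ=-ED.$$

**Lemma 1** Under (2), $Ee^{Z/b}\le1$ and $\operatorname{Var}Z\le2b\,ED$.

*Proof:* Let $d=a+\Delta$ with $\Delta\ge0$, and put $q=\bar F(a)$. Then $Z=Y-q\Delta$, where $Y=\min((T-a)^+,\Delta)$. By (2), $f\ge(1-q)\bar F/b$ to the right of $a$, so $\bar F(a+t)\le qe^{-(1-q)t/b}$. Hence

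$$Ee^{Y/b}=1+\frac1b\int_0^\Delta e^{t/b}\bar F(a+t)\,dt\le1+\frac qb\int_0^\Delta e^{qt/b}dt=e^{q\Delta/b}.$$

Next, $Y=\int_a^d\mathbf 1\{T>t\}dt$, and $F(t)\bar F(u)\le bf(t)$ for almost every $t<u$. Therefore

$$\operatorname{Var}Y=2\int_a^d\!\!\int_a^uF(t)\bar F(u)\,dt\,du\le2b\int_a^d[F(u)-F(a)]\,du=2b\,ED.$$

If $d=a-\Delta$, then $Z=\min((a-T)^+,\Delta)-F(a)\Delta$. This is the previous case for $-T$ at level $-a$, and (2) is invariant under reflection. □

**Theorem 1** a) Every $x\in\mathcal P$ satisfies

$$E\exp\frac{W(x)-W^0}{b}\le1,\tag{5}$$

$$\operatorname{Var}\big(W(x)-W^0\big)\le2b\,G(x).\tag{6}$$

b) Take any demand with a density, unit price and scale $\beta\le\infty$. Suppose (5) holds with a constant $b'>0$ in every one-link network that carries this demand and one guaranteed demand. Then $b'\ge\beta$.

*Proof:* a) By (F1) and (3), the optimality of $x^0$ gives

$$g-g^0+\sum_v\bar F_v(d_v^0)(d_v-d_v^0)\le0.$$

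Let $Z_v$ be the net gain of moving demand $v$ from $d_v^0$ to $d_v$. Then $W(x)-W^0$ equals $\sum_vZ_v$ plus a nonpositive constant. In particular, $-\sum_vEZ_v\le G(x)$. The $Z_v$ are independent, so Lemma 1 gives both claims.

b) Take $a$ with $0<F(a)<1$ and $F'(a)=f(a)$. Give the link capacity $a+1$, and let the guaranteed demand be abundant at price $\bar F(a)$. The risk-neutral plan provisions $a$ and sells the rest. Provisioning $a+\Delta$ instead changes revenue by exactly $Z$. As $\Delta\downarrow0$, we have $|Z|\le\Delta$ and

$$Ee^{Z/b'}=1+\frac{\Delta^2}{2b'^2}\big[F(a)\bar F(a)-b'f(a)\big]+o(\Delta^2).$$

So $F\bar F\le b'f$ almost everywhere. □

**Theorem 2** Every $x\in\mathcal P$ satisfies

$$\Theta(x)-\Theta(x^0)\le\frac{b\delta^2}2,\tag{7}$$

$$A_p(x)-A_p(x^0)\le b\ln\frac1p.\tag{8}$$

*Proof:* By (6), $S^0-S(x)\le\sqrt{2bG(x)}$. The left side of (7) is therefore at most $-G+\delta\sqrt{2bG}\le b\delta^2/2$.

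Let $h$ attain the minimum in (1) for $x^0$. By Jensen's inequality and (5),

$$A_p(x)-A_p(x^0)\le E[h(W(x)-W^0)]\le b\ln E\big[he^{(W(x)-W^0)/b}\big]\le b\ln\frac1p.\quad\square$$

### B. Discussion

*Stochastic dominance.* By (5), $\Pr(W(x)\ge W^0+t)\le e^{-t/b}$. Thus, for every revenue target $w$,

$$\Pr(W^0\ge w-t)\ge\Pr(W(x)\ge w)-e^{-t/b}.$$

The risk-neutral plan dominates every other plan to the first degree, up to a shift $t$ and a probability $e^{-t/b}$.

*The efficient frontier.* By (6), every feasible pair $(M,S)$ obeys $M\le M^0-(S^0-S)^2/(2b)$. The same parabola, placed at the risk-neutral point, bounds the frontier of every network with scale $b$.

*Correlation.* Let $(N_v)$ be jointly Gaussian standard variables whose correlation matrix has largest eigenvalue $\Lambda$. Theorem 1(i) of [4] gives

$$E\prod_vu_v(N_v)\le\prod_v\big(Eu_v(N_v)^\Lambda\big)^{1/\Lambda}$$

for nonnegative measurable $u_v$. Suppose each $T_v$ is a function of $N_v$. Taking $u_v=e^{Z_v/(\Lambda b)}$ gives (5) with $\Lambda b$ in place of $b$. Taking $u_v=e^{\epsilon(Z_v-EZ_v)}$ and letting $\epsilon\to0$ gives $\operatorname{Var}\sum_vZ_v\le\Lambda\sum_v\operatorname{Var}Z_v$. Hence (5)–(8) all hold with $\Lambda b$ for such correlated demands.

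*The need for a condition on demands.* Let each $T_v$ be 0 or 1 with equal probability, on a link of capacity $n>\delta^2$. Let guaranteed demand be abundant at price $1/2-\delta/(4\sqrt n)$. The risk-neutral plan serves only the random demands. Serving only the guaranteed demand improves $\Theta$ by $\delta\sqrt n/4$. Boundedness of demands is therefore not enough for a bound independent of $n$.

## IV. The Price of Risk Awareness

We now bound the mean revenue that $x^*$ and $x^\dagger$ give up. Each plan values a unit of bandwidth at a risk-adjusted probability that the unit is used. The loss is controlled by the relative entropy between the adjusted and the true probabilities.

### A. Optimality Conditions

By (F2), we may assume $d_v^*\le\max(\underline d_v,\operatorname{ess\,sup}T_v)$ without changing $W^*$. Define

$$\theta_v=\frac{\delta(d_v^*-m_v^*)}{S^*},\qquad r_v^*=(1-\theta_v)^+\bar F_v(d_v^*),$$

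with $\theta_v=0$ if $S^*=0$.

**Lemma 2** If $\theta_v>1$, then $d_v^*=\underline d_v$. Moreover, for all $(d,g)\in\mathcal P$,

$$g-g^*+\sum_vr_v^*(d_v-d_v^*)\le0.\tag{9}$$

*Proof:* If $S^*>0$, then (3) gives $\partial\Theta/\partial d_v=(1-\theta_v)\bar F_v(d_v^*)$ at $x^*$. If $S^*=0$, then every $F_v(d_v^*)=0$, and $s_v\le|d_v-d_v^*|\sqrt{F_v(d_v)}$. So $S$ has zero derivative at $x^*$, and the same formula holds.

Suppose $\theta_v>1$ and $d_v^*>\underline d_v$. Then $\bar F_v>0$ just to the left of $d_v^*$, and the derivative is negative there. Lowering $d_v^*$ improves $\Theta$, a contradiction.

Now reset to $\underline d_v$ each coordinate of $d$ for which $\theta_v>1$. The resulting plan is feasible by (F2). The first-order condition in its direction is (9). □

Let $\mathrm{kl}(r\|q)=r\ln\frac rq+(1-r)\ln\frac{1-r}{1-q}$, with the usual conventions at the endpoints.

**Lemma 3** Suppose $x=(d,g)\in\mathcal P$ and $r\in[0,1]^n$ satisfy $g^0-g+\sum_vr_v(d_v^0-d_v)\le0$. Then

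$$G(x)\le b\sum_v\mathrm{kl}\big(r_v\,\|\,\bar F_v(d_v)\big).$$

*Proof:* The hypothesis and (3) give

$$G(x)\le\sum_v\int_{d_v}^{d_v^0}(\bar F_v(t)-r_v)\,dt.$$

Fix $v$, drop the subscript and put $q=\bar F(d)$. If $r=q$, the integral is nonpositive. If $r\ne q$ and $q\in\{0,1\}$, the claimed bound is infinite. If $r<q<1$, then (2) and the substitution $u=\bar F(t)$ bound the integral by

$$\int_d^\infty(\bar F(t)-r)^+dt\le b\int_r^q\frac{u-r}{u(1-u)}\,du=b\,\mathrm{kl}(r\|q).$$

If $r>q>0$, the same computation applies to $\int_{-\infty}^d(r-\bar F(t))^+dt$. □

### B. Bounds on the Revenue Given Up

**Theorem 3** The risk-aware plans satisfy

$$G(x^*)\le b\delta^2,\qquad G(x^\dagger)\le b\ln\frac1p.\tag{10}$$

Consequently,

$$S^0-S^*\le\sqrt{\operatorname{Var}(W^*-W^0)}\le\sqrt2\,b\delta.\tag{11}$$

*Proof:* Put $q_v=\bar F_v(d_v^*)$. If $q_v\in\{0,1\}$, then $r_v^*=q_v$. Otherwise, note that the covariance of $X_v^*$ and $\mathbf 1\{T_v>d_v^*\}$ is $(d_v^*-m_v^*)q_v$. The Cauchy-Schwarz inequality gives

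$$(d_v^*-m_v^*)^2q_v\le(s_v^*)^2(1-q_v),$$

which is Lemma 1 of [8]. Bounding relative entropy by the chi-square divergence,

$$\mathrm{kl}(r_v^*\|q_v)\le\frac{(q_v-r_v^*)^2}{q_v(1-q_v)}\le\frac{\theta_v^2q_v}{1-q_v}\le\delta^2\frac{(s_v^*)^2}{(S^*)^2}.$$

These terms sum to at most $\delta^2$, and Lemmas 2 and 3 give the first bound.

The function $E[hW(x)]$ is concave and continuous in $x$, and linear and weakly continuous in $h$. The set of $h$ in (1) is convex and weakly compact in $L^2$. By the minimax theorem, there is an admissible $h$ for which $x^\dagger$ maximizes $E[hW(x)]$ over $\mathcal P$. The first-order condition for this maximum is the hypothesis of Lemma 3, with $r_v=E[h\mathbf 1\{T_v>d_v^\dagger\}]$.

These indicators are independent under the original measure. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, and it does not increase under a mapping. Hence

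$$\sum_v\mathrm{kl}\big(r_v\|\bar F_v(d_v^\dagger)\big)\le E[h\ln h]\le\ln\frac1p.$$

This proves (10), and (11) follows from (6). □

By (11), the mean-standard deviation plan can remove a fraction $\epsilon$ of the risk only if $\delta\ge\epsilon S^0/(\sqrt2b)$. When $S^0/b$ has order $\sqrt n$, any fixed range of $\delta$ traces a vanishing part of the frontier's range of risk.

## V. The Standard Deviation as a Substitute for TVaR

Let $\varphi$ be the standard normal density and $z$ its $p$-quantile. Throughout this section we match $\delta$ to $p$ as in [8]:

$$\delta=\varphi(z)/p.\tag{12}$$

We choose the unit of revenue so that $b=1$. Constants $c$, $C$, $K$ and those implied by $O(\cdot)$ depend only on $p$, and may change from line to line.

The argument has two parts. First, $A_p-\Theta$ varies slowly from plan to plan, although it need not be small. Second, $\Theta$ falls quadratically away from its maximum.

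### A. An Expansion That Is Uniform over Plans

**Lemma 4** Let $X=\min(T,d)$ have mean $m$ and variance $s^2$, and let (2) hold with $b=1$. Then $s^2\le16$, and for integers $k\ge2$ and real $t$,

$$E|X-m|^k\le C_ks^2,\qquad|Ee^{itX}|\le1-\frac{s^2t^2}{4+64t^2},\tag{13}$$

where $C_k$ depends only on $k$.

*Proof:* We first recall Cheeger's argument, which gives

$$\operatorname{Var}u(X)\le16\,Eu'(X)^2\tag{14}$$

for smooth $u$. Let $\mu$ be the median of $T$, and put $w(t)=u(\min(t,d))-u(\min(\mu,d))$. Since $\bar F\le2f$ to the right of $\mu$,

$$\int_\mu^\infty w^2f=2\int_\mu^\infty ww'\bar F\le4\int_\mu^\infty|ww'|f.$$

The same bound holds to the left of $\mu$. Cauchy-Schwarz then yields (14).

Taking $u(y)=y$ gives $s^2\le16$. Put $a_k=E|X-m|^k$. For even $k\ge4$, take $u(y)=(y-m)^{k/2}$. Since $(Eu(X))^2\le a_2a_{k-2}$, we get $a_k\le(16+4k^2)a_{k-2}$. For odd $k$, use $a_k\le a_2+a_{k+1}$.

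For $t\ne0$, choose $a$ so that $|Ee^{itX}|=E\cos t(X-a)$, and call this number $1-\eta$. Let $u(y)=t^{-1}\sin t(y-a)$. Then $\operatorname{Var}u(X)\le2\eta/t^2$. By (14),

$$\operatorname{Var}(X-u(X))\le16E[1-\cos t(X-a)]^2\le32\eta.$$

Thus $s^2\le4\eta/t^2+64\eta$. □

Let $\kappa_j$ be the $j$th cumulant of $W(x)$, and put $\gamma_j=\kappa_j/S^j$ and $\gamma=(\gamma_3,\gamma_4,\gamma_5)$. By Lemma 4, $\kappa_j=O(S^2)$ and $\gamma_j=O(S^{2-j})$ for $j=3,4,5$.

**Lemma 5** There is a smooth function $R$ near $0\in\mathbb R^3$, depending only on $p$, such that every plan with $S\ge K$ satisfies

$$A_p=\Theta+S\,R(\gamma)+O(S^{-3}).\tag{15}$$

Moreover, $R(0)=0$ and $\partial R/\partial\gamma_3(0)=-\delta z/6$.

*Proof:* Let $U=(W-M)/S$ have characteristic function $\chi$. Define

$$Q(t)=\sum_{j=3}^5\gamma_j\frac{(it)^j}{j!},\qquad\psi(t)=e^{-t^2/2}\sum_{k=0}^3\frac{Q(t)^k}{k!}.$$

On a fixed neighborhood of zero, the characteristic function of $X_v-m_v$ is within $1/2$ of 1, and its first six derivatives are $O(s_v^2)$ by Lemma 4. The sixth derivative of its logarithm is therefore $O(s_v^2)$. Summing over $v$, for $|t|\le cS$,

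$$\ln\chi(t)=-t^2/2+Q(t)+O(t^6S^{-4}),\qquad|Q(t)|\le C|t|^3/S.$$

For small $c$, the moduli of $Q$ and of the remainder add up to at most $t^2/4$. Hence, on this range,

$$|\chi(t)-\psi(t)|\le CS^{-4}(t^6+t^{12})e^{-t^2/4}.$$

For $|t|>cS$, (13) gives $|\chi(t)|\le\exp(-c^2S^2/(4+64c^2))$, and $\psi$ has Gaussian decay. Therefore

$$\int_{\mathbb R}|\chi(t)-\psi(t)|\,t^{-2}dt=O(S^{-4}).\tag{16}$$

The function $\psi$ is the Fourier transform of a signed density $e_\gamma$ with mass 1 and mean 0. This density is $\varphi(u)$ times a polynomial in $u$ and $\gamma$. Set

$$J(a,\gamma)=a-\frac1p\int(a-u)^+e_\gamma(u)\,du.$$

Use $y^+=(y+|y|)/2$ and $|y|=\frac1\pi\int_{\mathbb R}(1-\cos ty)t^{-2}dt$. Then (16) gives, uniformly in $a$,

$$a-\frac1pE(a-U)^+=J(a,\gamma)+O(S^{-4}).\tag{17}$$

The function $J(\cdot,0)$ has second derivative $-\varphi/p<0$ and attains its maximum $-\delta$ at $z$. For small $\gamma$, $J(\cdot,\gamma)$ is strictly concave on $[z-1,z+1]$. By the Implicit Function Theorem, its maximum there is $-\delta+R(\gamma)$, with $R$ smooth and $R(0)=0$.

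The left side of (17) is concave in $a$. For large $S$ it is greater at $z$ than at $z\pm1$, so its global maximum also lies in this interval. Now (1) gives (15).

Finally, $\partial e_\gamma/\partial\gamma_3=-\varphi'''/6$ at $\gamma=0$. Hence $\partial R/\partial\gamma_3(0)=\varphi'(z)/(6p)=-\delta z/6$. □

### B. The Shape of the Objective around Its Maximum

As [8] observes, $\Theta$ need not be concave. The next bound holds on all of $\mathcal P$ nonetheless.

**Lemma 6** If $S^*\ge K$, then every $x\in\mathcal P$ satisfies

$$\operatorname{Var}(W(x)-W^*)\le8[\Theta(x^*)-\Theta(x)]+C(S^*)^{-2}.$$

*Proof:* Put $h=1-\delta(W^*-M^*)/S^*$. By Cauchy-Schwarz, $\Theta(x)\le E[hW(x)]$, with equality at $x^*$. By independence,

$$\Theta(x)-\Theta(x^*)\le g-g^*+\sum_vE[h_v(X_v-X_v^*)],$$

where $h_v=1-\delta(X_v^*-m_v^*)/S^*\ge1-\theta_v$.

We may replace $h_v$ by $h_v^+$ in this upper bound. Indeed, if $\theta_v\le1$ the two are equal, and otherwise $X_v\ge X_v^*$ by Lemma 2. Let $D_v$ be as in (4) with $a=d_v^*$. Since $E[h_v^+\mathbf 1\{T_v>d_v^*\}]=r_v^*$, (4) and (9) give

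$$\Theta(x^*)-\Theta(x)\ge\sum_vE[h_v^+D_v].\tag{18}$$

Let $\tau_v=m_v^*+S^*/(2\delta)$, so that $h_v\ge1/2$ whenever $X_v^*\le\tau_v$. If $d_v^*\le\tau_v$, Lemma 1 gives $\operatorname{Var}(X_v-X_v^*)\le4E[h_v^+D_v]$.

If $d_v^*>\tau_v$, put $Y_v=\min(T_v,d_v,\tau_v)-\min(T_v,\tau_v)$. The variable $D$ associated with this difference in (4) is at most $D_v$, and it vanishes for $T_v>\tau_v$. So Lemma 1 gives $\operatorname{Var}Y_v\le4E[h_v^+D_v]$. Also,

$$|X_v-X_v^*-Y_v|\le(T_v-\tau_v)^+.$$

By the fourth-moment bound in (13), for large $K$,

$$\bar F_v(\tau_v)=\Pr(X_v^*>\tau_v)\le C(s_v^*)^2(S^*)^{-4}\le\tfrac12.$$

Thus $f_v\ge\bar F_v/2$ beyond $\tau_v$, which implies $E[((T_v-\tau_v)^+)^2]\le8\bar F_v(\tau_v)$.

In both cases,

$$\operatorname{Var}(X_v-X_v^*)\le8E[h_v^+D_v]+C(s_v^*)^2(S^*)^{-4}.$$

Sum over $v$ and apply (18). □

### C. The Optimality Gap

**Theorem 4** Let $\delta$ be given by (12), and let $S^0>0$. There is a constant $C_p$, depending only on $p$, such that

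$$A_p(x^\dagger)-A_p(x^*)\le\frac{C_pb^3}{(S^0)^2},\qquad\sqrt{E(W^\dagger-W^*)^2}\le\frac{C_pb^2}{S^0}.\tag{19}$$

*Proof:* Take $b=1$. By (6) and (10), both $W^*$ and $W^\dagger$ are within a constant of $W^0$ in $L^2$. By (1), $A_p$ is Lipschitz in $L^2$. This proves (19) when $S^0$ is bounded. We may therefore assume that $S^0$ is large and that $S^*,S^\dagger\in[S^0/2,2S^0]$.

Let $\rho_v$ be the standard deviation of $X_v^\dagger-X_v^*$, and put $\rho^2=\sum_v\rho_v^2=\operatorname{Var}(W^\dagger-W^*)$. By Cauchy-Schwarz and (13), the central moments of $X_v^\dagger$ and $X_v^*$ of orders 2 to 5 differ by at most $C\rho_v(s_v^\dagger+s_v^*)$. These moments are bounded, so the same estimate holds for the cumulants. Summing over $v$,

$$|\kappa_j^\dagger-\kappa_j^*|\le C\rho S^0\qquad(j=3,4,5).$$

Also $|S^\dagger-S^*|\le\rho$. It follows that $|\gamma^\dagger-\gamma^*|\le C\rho/(S^0)^2$. Since $R(\gamma)=O(1/S^0)$ at both plans,

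$$|S^\dagger R(\gamma^\dagger)-S^*R(\gamma^*)|\le C\rho/S^0.$$

Put $\Gamma=\Theta(x^*)-\Theta(x^\dagger)\ge0$. Lemma 5 gives

$$0\le A_p(x^\dagger)-A_p(x^*)\le-\Gamma+\frac{C\rho}{S^0}+\frac C{(S^0)^3}.\tag{20}$$

Combining (20) with Lemma 6 yields $\rho^2\le C\rho/S^0+C/(S^0)^2$, so $\rho\le C/S^0$. Then (20) bounds both $\Gamma$ and the optimality gap by $C/(S^0)^2$. Finally, $|M^\dagger-M^*|\le\Gamma+\delta\rho\le C/S^0$. □

## VI. Special Cases and Sharpness

### A. Truncated Gaussian Demands

Let $\Phi$ be the standard normal distribution function. For $t\ge0$, $4\Phi(t)\Phi(-t)$ is the probability that a standard planar Gaussian falls outside the square $[-t,t]^2$. This is at most $e^{-t^2/2}$, the probability of falling outside the inscribed disc. Hence a Gaussian demand has $\beta=\sigma\sqrt{2\pi}/4$.

Conditioning on $T\ge0$ multiplies $F\bar F/f$ by $(F-F(0))/[F\cdot(1-F(0))]\le1$. For the truncated Gaussian demands of [8], therefore,

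$$b\le0.627\max_v\pi_v\sigma_v.$$

Consider the sample network of [8] at load factor 0.65 and coefficient of variation 0.35. It has $\mu_v\approx8.68$, $\sigma_v\approx3.04$ and a price of 50 per hop. Thus $b\le96H$, where $H$ is the diameter in hops. At $\delta=0.5$, risk awareness improves the objective by at most $12H$. The minimum provisioning requirements alone yield a mean revenue above 65,000.

### B. Intermittent Demands

The worst cases for Theorems 2 and 3 come from demands that are sometimes almost absent.

**Theorem 5** For every $\delta>0$ and $0<p<1$, none of the bounds $b\delta^2/2$, $b\delta^2$, $b\ln(1/p)$ and $\sqrt2b\delta$ in (7), (10) and (11) can be lowered. As $p\to0$, the supremum of the left side of (8) over instances with scale $b$ is at least

$$b\,[\ln(1/p)-\ln\ln(1/p)-1-o(1)].$$

*Proof:* Take $b=1$ and $\underline d=0$. Let $L$ be standard logistic, and put $T=(L-\ell)^+$, with $\ell$ chosen so that $\Pr(T>0)=\omega$. Then

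$$\bar F(t)=\frac\omega{\omega+(1-\omega)e^t}\quad(t\ge0),\qquad ET=\ln\frac1{1-\omega},$$

and $ET^2\sim2\omega$ as $\omega\to0$.

This law has an atom. However, $\epsilon\ln(1+e^{(L-\ell)/\epsilon})$ has a density, has scale 1, and is within $\epsilon\ln2$ of $T$. On a fixed network, $M$, $S$ and $A_p$ converge uniformly as $\epsilon\to0$. The maximizers used below are unique, so those of the smoothed problems converge to them. It suffices to compute with $T$.

First take $n$ such demands on separate links of capacity $B$, with no guaranteed demand. Let $\omega=\lambda/n$, where $0<\lambda<\delta^2$. Cauchy-Schwarz gives $m_v^2\le\omega(m_v^2+s_v^2)$. For large $n$, every nonzero plan therefore has

$$M\le\sqrt{n\omega/(1-\omega)}\,S<\delta S.$$

So $x^*=0$, while $x^0$ fills every link. As $B\to\infty$ and then $n\to\infty$, we have $M^0\to\lambda$ and $S^0\to\sqrt{2\lambda}$. The choice $\lambda=\delta^2/2$ gives $\Theta(x^*)-\Theta(x^0)\to\delta^2/2$. Letting $\lambda\uparrow\delta^2$ gives $G(x^*)\to\delta^2$ and $S^0-S^*\to\sqrt2\delta$.

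Next take one demand with $\omega=1-p$. It shares a sufficiently large link with abundant guaranteed demand at price $0<q<1-p$. Since $\Pr(T=0)=p$, we have $A_p(d,g)=g$, so $d^\dagger=0$. The risk-neutral plan has

$$d^0=\ln\frac{(1-p)(1-q)}{pq}.$$

As $q\to0$, $G(x^\dagger)=\int_0^{d^0}(\bar F-q)\,dt\to\ln(1/p)$. The gain in TVaR is $qd^0$, and the choice $q=1-1/\ln(1/p)$ gives the last claim. □

### C. Uniform Demands

Let $n$ demands be uniform on $[0,1]$, with unit prices and $\underline d=0$. They share a link of capacity $n$ with abundant guaranteed demand at price $1/2$. Here $b=1/4$, $d_v^0=1/2$ and $(S^0)^2=5n/192$.

**Theorem 6** In this network, with $\delta$ given by (12) and $n\to\infty$,

$$A_p(x^\dagger)-A_p(x^0)\to\frac{3\delta^2}{40},\qquad A_p(x^\dagger)-A_p(x^*)\ge\frac{\delta^2z^2/5000-o(1)}n.$$

In particular, the order of the optimality gap in (19) cannot be improved when $p\ne1/2$.

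*Proof:* All spare capacity is sold at an optimum, and $S^*$ has order $\sqrt n$ by (11). With spare capacity sold, the derivative of $\Theta$ in $d_v$ at $x^*$ is

$$(1-d_v^*)\Big(1-\frac{\delta(d_v^*)^2}{2S^*}\Big)-\frac12.$$

For fixed $S^*$, this expression is positive at 0, negative at 1, and has exactly one zero in between. So all $d_v^*$ equal a common value $d^*=1/2+O(n^{-1/2})$.

Consider plans with a common bandwidth $d$ near $1/2$. One demand has variance and third cumulant

$$s^2=\frac{d^3}3-\frac{d^4}4,\qquad k_3=-\frac{d^4(1-d)^2}4.$$

At $d=1/2$, $(s')^2=3/20$ and $(k_3/s^2)'=3/25$. Along these plans,

$$\Theta=\frac n2(1+d-d^2)-\delta\sqrt n\,s(d).$$

Thus $\Theta''=-n+O(\sqrt n)$, and $\Theta(x^*)-\Theta(x^0)\to\delta^2s'(1/2)^2/2=3\delta^2/40$.

The correction $SR(\gamma)$ in (15) is a smooth function of $(d,n^{-1/2})$. Its derivative in $d$ is

$$-\frac{\delta z}6\Big(\frac{k_3}{s^2}\Big)'+O(n^{-1/2}).$$

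So the correction changes by $o(1)$ between $x^0$ and $x^*$. Together with Theorem 4, this proves the first claim.

At $d^*$ this derivative tends to $\alpha=-\delta z/50$, while $\Theta'(d^*)=0$. Moving to $d^*+\alpha/n$ therefore changes $A_p$ by $(\alpha^2-\alpha^2/2+o(1))/n$, because the remainder in (15) is $O(n^{-3/2})$. This proves the second claim. □

The example also reconciles our bounds with the experiments of [8]. Risk awareness moves a total bandwidth of order $\sqrt n$ to the guaranteed demand, so the design changes visibly. The value of that change remains bounded.

## VII. Conclusion

With splittable routing and independent demands of finite logistic scale, both the value and the price of risk awareness are governed by a single demand. When scales are bounded and revenue variance has order $n$, ignoring risk loses $O(1)$ in TVaR, and using the standard deviation loses $O(1/n)$. Both orders are attained. At a fixed level of risk aversion, gains that grow with the network must come from outside these assumptions, for instance from strong correlation, gaps or heavy tails in the demand distributions, or indivisible routing decisions.

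One quantity is not determined exactly. For small $p$, the worst-case gain in TVaR lies between $b[\ln(1/p)-\ln\ln(1/p)-1-o(1)]$ and $b\ln(1/p)$, and its second-order term remains open.
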